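# Gumbel Sampling is Asymptotically Instance Optimal for Coupling without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice holds a distribution $P$, Bob holds a distribution $Q$, and they want to output the same sample using only a shared random seed. Daliri, Musco, and Suresh showed that the collision probability $J(P,Q)$ of Gumbel sampling is never below that of one competitor, Weighted MinHash. We compare Gumbel sampling with *every* competitor, on every pair.

Let $V(P,Q)$ be the best collision probability that a protocol can guarantee on all post-processings of $(P,Q)$. The protocol may be designed for $(P,Q)$, and Alice's output may have any distribution. We prove that
$$J\le V\le J+3\min\{(1-J)^{9/8},\,J^{4/3}\}.$$
Thus Gumbel sampling has the optimal disagreement probability up to a factor $1+o(1)$ when disagreements are rare, and the optimal collision probability up to a factor $1+o(1)$ when collisions are rare. The bounds are uniform in the alphabet size and make no assumption on supports or likelihood ratios. They carry over to the minimax problem for every $f$-divergence.

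## 1 Introduction

In communication-free coupling, two parties with distributions $P$ and $Q$ on $[n]=\{1,\dots,n\}$ use public randomness to produce outputs $a$ and $b$ that should coincide as often as possible. Throughout, $\delta=D_{\mathrm{TV}}(P,Q)$. No coupling of $P$ and $Q$ has $\Pr[a=b]>1-\delta$.

In *Gumbel sampling*, the parties share independent rate-one exponentials $\xi_1,\dots,\xi_n$ and output $a=\arg\min_i \xi_i/p_i$ and $b=\arg\min_i\xi_i/q_i$. Our starting point is the main theorem of Daliri, Musco, and Suresh [DMS24]; see also [MJ18, AS19].

**Fact 1.** *Gumbel sampling has collision probability*
$$J(P,Q)=\sum_{j:\,p_jq_j>0}\frac{1}{\sum_i\max(p_i/p_j,\;q_i/q_j)}.$$
*This is at least the collision probability of Weighted MinHash, which is at least $\frac{1-\delta}{1+\delta}$.*

### 1.1 Motivation

We would like to replace Weighted MinHash in Fact 1 by an arbitrary protocol. This needs some care, since a protocol built for one pair can hard-code an optimal coupling of that pair. A useful guarantee should also apply to inputs that are at least as close to each other.

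Call $(P',Q')$ a *post-processing* of $(P,Q)$ if $P'=PW$ and $Q'=QW$ for a stochastic matrix $W$. By Blackwell's theorem, these are exactly the pairs that are at least as close as $(P,Q)$ in every $f$-divergence. Our benchmark is
$$V(P,Q)=\sup_{\text{protocols}}\ \inf_{W}\ \Pr[a=b\text{ on inputs }PW,\,QW].$$

Two optimality properties of Gumbel sampling are known, and neither determines $V$. The bound $\frac{1-\delta}{1+\delta}$ is optimal in the worst case over pairs at distance at most $\delta$ [BGH+20], but a given pair can be much easier than the worst one. Gumbel sampling is also Pareto optimal [MJ18]: a gain on $(P,Q)$ forces a loss on some other pair. That other pair may have a larger value of $J$, so the loss does not rule out a guarantee well above $J(P,Q)$.

### 1.2 Our Contributions

**Theorem 2.** *For every pair $(P,Q)$ on a finite set, writing $J=J(P,Q)$,*
$$J\le V(P,Q)\le J+3\min\{(1-J)^{9/8},\,J^{4/3}\}.$$

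The lower bound is attained by Gumbel sampling. The upper bound holds even if the parties run different algorithms and only Bob is required to sample correctly. It combines two results with different proofs.

The first needs only trivial post-processings. A *copy* of $(P,Q)$ is a pair $(P\otimes R,\,Q\otimes R)$, for a distribution $R$ on a finite set, with the outcomes renamed in any way. A copy has the same value of $J$, and of every $f$-divergence, as the original.

**Theorem 3.** *For every protocol and every pair $(P,Q)$, there is a copy of $(P,Q)$ on which*
$$\Pr[a=b]\le J(P,Q)+3\delta^{9/8}.$$

Since $1-J\ge\delta$, no protocol removes more than a $3\delta^{1/8}$ fraction of Gumbel sampling's disagreements on all copies. For example, take $P=(\delta,\frac{1-\delta}2,\frac{1-\delta}2)$ and $Q=(0,\frac{1-\delta}2,\frac{1+\delta}2)$. Then $1-V=\frac32\delta+O(\delta^{9/8})$, whereas the optimal coupling gives $\delta$ and the worst pair gives about $2\delta$.

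The second result covers distant pairs.

**Theorem 4.** *For every pair, $V(P,Q)\le\big(1+2(1-\delta)^{1/3}\big)\,J(P,Q)$.*

We do not prove that $V=J$ exactly, and we leave this open. Our error terms matter only near the two ends of the range. In particular, Theorem 3 can improve on the bound $1-\delta$ only when $\delta<3^{-8}$. The hard inputs may also have much larger alphabets than $(P,Q)$.

### 1.3 Related Work

The guarantee $\frac{1-\delta}{1+\delta}$ goes back to [KT02, Hol09]. Gumbel coupling is analyzed in [MJ18, AS19, DMS24] and, through the Poisson matching lemma, in [LA21]. Later work studies multiple drafts [RPK25, LWGG26] and the description length of Poisson sampling in channel simulation [Li26]. The converse results closest to ours are those of [BGH+20] and [MJ18] discussed above.

Our proofs adapt several existing ideas. In Theorem 3, we bound disagreement by an antisymmetric test function, in the spirit of paired calibrations [LM94]. We accumulate defects across scales, as in quantitative differentiation [CKN11]. Our way of concatenating two pairs corresponds to the composition of trade-off curves used for group privacy [DRS22]. Theorem 4 extends the ordering argument of [BGH+20] from independent sets to weakly dependent weight vectors.

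## 2 Preliminaries

**Protocols.** A protocol specifies, for each $n$, a random seed and measurable maps $a=A_n(P,\text{seed})$ and $b=B_n(Q,\text{seed})$ into $[n]$. We require that $b\sim Q$ for every $Q$, and we require nothing of $A_n$. Private coins count as part of the seed. Distributions may have zero entries.

**Comparing two samples.** Define
$$G(P,Q)=D_{\mathrm{TV}}(P\otimes Q,\,Q\otimes P)=\tfrac12\sum_{u,v}|p_uq_v-p_vq_u|.$$
This quantity is symmetric, and $G\le2\delta$ by the triangle inequality. For any antisymmetric $\varphi$ with $|\varphi|\le1$,
$$\sum_{u,v}p_uq_v\,\varphi(u,v)=\tfrac12\sum_{u,v}(p_uq_v-p_vq_u)\,\varphi(u,v)\le G(P,Q).\tag{1}$$

For reals $s,t$, let $\psi(s,t)=\operatorname{sign}(t-s)$, and extend $\psi$ bilinearly to signed measures. Call a pair on $[n]$ *sorted* if $q_u/p_u\in[0,\infty]$ is nondecreasing in $u$, ignoring outcomes with $p_u=q_u=0$. For a sorted pair, $\psi(P,Q)=G(P,Q)$. Finally, set
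$$\theta\big((u,v),(u',v')\big)=\psi(u,u')-\psi(u,v')-\psi(v,u')+\psi(v,v').$$
The function $\theta$ is antisymmetric, and it changes sign when $u$ and $v$ are exchanged. The values of $\psi(u,\cdot)-\psi(v,\cdot)$ all lie in $[0,2]$ or all lie in $[-2,0]$, so
$$|\theta|\le2.\tag{2}$$

**Standard tools.** We use four published results.

* *Invariant means* [Day57]. On the bounded real functions of any commutative semigroup, there is a positive linear functional $\mathfrak m$ that is invariant under translations and has $\mathfrak m(1)=1$.
* *Blackwell's theorem* [Bla53]. Let $H_{P,Q}(c)=\sum_u(q_u-cp_u)_+$. Then $(P',Q')$ is a post-processing of $(P,Q)$ if and only if $H_{P',Q'}(c)\le H_{P,Q}(c)$ for all $c\ge0$.
* *Tensorization* [Wit75]. The maximal correlation of $(X,Y)$ is the supremum of the correlation between square-integrable $f(X)$ and $g(Y)$. If independent pairs $(X_j,Y_j)$ each have maximal correlation at most $\rho$, then so does the pair of vectors.
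* *Rearrangement* [BS88, Ch. 2]. For nonnegative $f,g$ with decreasing rearrangements $f^*,g^*$, we have $\int fg\le\int_0^\infty f^*g^*$. If also $\int_0^sf^*\le\int_0^sh$ for all $s$, where $h\ge0$, then $\int f^*g^*\le\int hg^*$.

## 3 Properties of Gumbel Sampling

We start with an exact comparison against a restricted class of protocols. It is an application of the Fréchet–Hoeffding bound.

**Claim 5.** *Let $(T_i,T_i')$, $i\in[n]$, be independent pairs, where $T_i$ and $T'_i$ are exponential with rates $p_i$ and $q_i$ (rate zero means $\infty$). If $a=\arg\min T_i$ and $b=\arg\min T_i'$, then $\Pr[a=b]\le J(P,Q)$.*

*Proof.* Fix $j$ with $p_jq_j>0$. Conditioned on all pairs except the $i$th, the event $a=b=j$ is either impossible or, up to a null set, has the form $\{T_i>s,T_i'>t\}$ if $i\ne j$ and $\{T_i<s,T_i'<t\}$ if $i=j$. Its probability is at most the smaller of the two marginal probabilities, with equality for the pair $(\xi_i/p_i,\xi_i/q_i)$. So replacing the pairs by these, one at a time, never decreases $\Pr[a=b=j]$. Sum over $j$. ∎

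Weighted MinHash has this form if its darts arrive at the times of a Poisson process of rate $n$. Hence Claim 5 contains the comparison in Fact 1. It also gives part (i) of the next claim, which is essentially in [MJ18].

**Claim 6.** *(i) $J(PW,QW)\ge J(P,Q)$ for every stochastic matrix $W$. (ii) $J(P,Q)\ge1-G(P,Q)$.*

*Proof.* (i) Run Gumbel sampling on outcomes $(u,y)$ with masses $p_uW_{uy}$ and $q_uW_{uy}$. By the formula in Fact 1, it collides with probability $J(P,Q)$. The $y$-coordinates of the outputs are the minimizers of $T_y=\min_u\xi_{uy}/(p_uW_{uy})$ and $T_y'=\min_u\xi_{uy}/(q_uW_{uy})$. By Claim 5, they agree with probability at most $J(PW,QW)$.

(ii) Let $z_j=\sum_i\min(p_iq_j,p_jq_i)$. Then $z_j\le\min(p_j,q_j)$ and $\sum_jz_j=1-G$. If $p_jq_j>0$, the $j$th term of $J$ equals $p_jq_j/(p_j+q_j-z_j)$. This is at least $z_j$ because $(p_j-z_j)(q_j-z_j)\ge0$. ∎

## 4 Optimality for Close Distributions

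We now prove Theorem 3. Almost all of the argument concerns Bob's sampler, run on several inputs with one seed. We show that if it disagrees with probability less than $G$, then it must often produce three distinct outputs on a square of four related inputs. This forces a larger saving at twice the distance. The saving cannot keep growing, so it must have been small to begin with.

### 4.1 Averaging over Copies

Extend Bob's sampler to any finite set by identifying that set with $[n]$ through a uniformly random bijection, which we add to the seed. Call the result $B$. The joint law of $B(X_1),\dots,B(X_k)$ is invariant under every permutation of outcomes that preserves all of $X_1,\dots,X_k$.

Given distributions $X_1,\dots,X_k$ on $\Omega$ and a finite distribution $R$, let $b_i=B(X_i\otimes R)$. Record the $\Omega$-coordinates of the $b_i$, together with which of the full outputs $b_i$ are equal. There are finitely many possible records.

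Finite distributions, up to renaming, form a commutative semigroup under $\otimes$. Apply an invariant mean in $R$ to the probability of each record. This gives a probability distribution on records, which we denote by $\Pr^*$, with expectation $\mathbb E^*$. It has the following properties.

1. The $\Omega$-coordinate of $b_i$ has law $X_i$, and the law for a sub-tuple is the corresponding marginal.
2. Replacing every $X_i$ by $X_i\otimes S$ does not change the joint law of the $\Omega$-coordinates and the equalities. Renaming $\Omega$ only renames the coordinates.

Property 1 holds for each $R$, and Property 2 follows from the invariance of the mean. An event such as $b_i=b_j$ always refers to the full outputs.

The next lemma says that two different outputs cannot be coordinated on an irrelevant coordinate.

**Lemma 7.** *Let $b,b'$ be the outputs for $(P\otimes S,\,Q\otimes S)$, with recorded coordinates $(u,s)$ and $(u',s')$. Under $\Pr^*$, conditioned on $b\ne b'$ and on $(u,u')$, the pair $(s,s')$ has law $S\otimes S$.*

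*Proof.* Assume that $S$ is not a point mass, since otherwise there is nothing to prove. By Property 2, we may append $\ell-1$ more factors $S$. Fix $R$, so that outcomes have the form $(u,s_1,\dots,s_\ell,r)$ with $s=s_1$.

Group outcomes into classes according to $u$, $r$, and the multiset $\{s_1,\dots,s_\ell\}$. Both inputs are constant on each class. So, given that $b\in C$, $b'\in C'$ and $b\ne b'$, the pair $(b,b')$ is uniform over the pairs of distinct elements in $C\times C'$. This law is within total variation distance $1/|C|$ of the uniform law on $C\times C'$. For a uniform element of $C$, the law of $s_1$ is the empirical distribution $\hat S_C$ of the multiset.

Therefore, for all values $u_0,u_0',x,y$, the quantities
$$\Pr[b\ne b',\,u=u_0,\,u'=u_0',\,s=x,\,s'=y]\quad\text{and}\quad S(x)S(y)\Pr[b\ne b',\,u=u_0,\,u'=u_0']$$
differ by at most
$$\mathbb E\big[\,1/|C|+D_{\mathrm{TV}}(\hat S_C,S)+D_{\mathrm{TV}}(\hat S_{C'},S)\big].$$
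The string $(s_1,\dots,s_\ell)$ of each output has law $S^{\otimes\ell}$. So this error does not depend on $R$, and it tends to zero as $\ell\to\infty$. Apply the mean and let $\ell\to\infty$. ∎

### 4.2 An Inequality for Squares

For a pair $E=(P,Q)$, let $d(E)=\Pr^*[b\ne b']$. The *square* of $E$ is the tuple
$$(P\otimes P,\ \ Q\otimes P,\ \ P\otimes Q,\ \ Q\otimes Q),$$
with outputs $b_{00},b_{10},b_{01},b_{11}$. Let $m(E)$ be the $\Pr^*$-probability that these are not all equal. Each of the four sides of the square is a copy of $E$.

**Lemma 8.** *For every pair $E$, we have $m(E)\le2d(E)$ and $G(E)\le7d(E)-3m(E)$.*

*Proof.* Sort the pair, and write $d,m,G$ for its three quantities. Evaluate $\theta$ on outputs through their recorded coordinates $(u,v)\in[n]^2$.

*Sides.* Consider the side $(P\otimes S,Q\otimes S)$, where $S\in\{P,Q\}$, with outputs $b,b'$. Since $\theta(b,b)=0$ and $\psi(S,S)=0$, Lemma 7 gives
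$$\mathbb E^*\theta(b,b')=\mathbb E^*\big[\mathbf 1_{b\ne b'}\big(\psi(u,u')-\psi(u,S)-\psi(S,u')\big)\big].$$
The inner expression vanishes when $u=u'$, so the indicator can be dropped. For either choice of $S$, we have $\psi(P,S)+\psi(S,Q)=G$. Hence
$$\mathbb E^*\theta(b,b')=\mathbb E^*\psi(u,u')-G\le d-G.\tag{3}$$
The same holds for the sides $(S\otimes P,S\otimes Q)$, because $\theta$ is unchanged when the two coordinates are exchanged in both arguments.

*Diagonal.* We claim that
$$\mathbb E^*\theta(b_{00},b_{11})=0.\tag{4}$$
Fix $R$. For an outcome $i=(u,v,r)$, let $\bar\imath=(v,u,r)$. The transposition of $i$ and $\bar\imath$ preserves both $P\otimes P\otimes R$ and $Q\otimes Q\otimes R$. So if $j\notin\{i,\bar\imath\}$, the values $(i,j)$ and $(\bar\imath,j)$ of $(b_{00},b_{11})$ are equally likely, and they have opposite values of $\theta$. If $j\in\{i,\bar\imath\}$, then $\theta(i,j)=0$. This proves (4).

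*Combining.* By (3) and (4),
$$4(G-d)\le\sum_{c\in\{10,01\}}\mathbb E^*\big[\theta(b_{00},b_{11})-\theta(b_{00},b_c)-\theta(b_c,b_{11})\big].$$
By antisymmetry, the bracket vanishes unless $b_{00},b_c,b_{11}$ are all distinct. By (2), it is at most $6$. So $4(G-d)\le6\,\mathbb E^*Z$, where $Z\in\{0,1,2\}$ counts the $c$ for which these three outputs are distinct.

If the four outputs are not all equal, then at least two sides have unequal endpoints. At least three do if $Z=1$, and all four do if $Z=2$. Thus $2m+\mathbb E^*Z\le4d$. This gives $m\le2d$ and $4(G-d)\le6(4d-2m)$, as required. ∎

### 4.3 Doubling the Distance

Next, we place two pairs end to end so that their values of $G$ nearly add.

**Lemma 9.** *Let $(P,Q)$ and $(P',Q')$ have total variation distances $\delta$ and $\delta'$, and let $\varepsilon>0$. There are distributions $X_0,X_1,X_2$ on a finite set such that $(X_0,X_1)$ is a copy of $(P,Q)$, $(X_1,X_2)$ is a copy of $(P',Q')$, and*
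$$G(X_0,X_2)\ge G(P,Q)+G(P',Q')-2\delta\delta'-\varepsilon.$$

*Proof.* Sort both pairs. We first build a triple on the real line, and then approximate it using exact copies.

*A continuous triple.* Let $\mu_1$ be uniform on $[0,1]$. Cut $[0,1]$ into consecutive intervals $I_u$ of lengths $q_u$. Let $\mu_0$ spread mass $p_u$ uniformly on $I_u$ when $q_u>0$, and put its remaining mass at $-1$. Likewise, cut $[0,1]$ into consecutive intervals $I'_v$ of lengths $p'_v$. Let $\mu_2$ spread mass $q'_v$ uniformly on $I_v'$ when $p'_v>0$, and put its remaining mass at $2$.

Then $\psi(\mu_0,\mu_1)=G(P,Q)$ and $\psi(\mu_1,\mu_2)=G(P',Q')$. By bilinearity,
$$\psi(\mu_0,\mu_2)=G(P,Q)+G(P',Q')+\psi(\mu_0-\mu_1,\,\mu_2-\mu_1).\tag{5}$$
The two signed measures in the last term are $\delta$ and $\delta'$ times differences of probability measures. So that term is $\delta\delta'$ times an average of $\theta$, and it is at least $-2\delta\delta'$ by (2).

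*A finite triple.* On strings consisting of two blocks of length $\ell$, define
$$X_0=P\otimes Q^{\otimes(\ell-1)}\otimes P'^{\otimes\ell},\qquad X_1=Q^{\otimes\ell}\otimes P'^{\otimes\ell},\qquad Y=Q^{\otimes\ell}\otimes Q'\otimes P'^{\otimes(\ell-1)}.$$
Let $u(\omega)$ and $v(\omega)$ be the first symbols of the two blocks of $\omega$. Partition the support of $X_1$ into classes according to the empirical distributions of the two blocks.

List each class twice, first in nondecreasing order of $u$ and then in nondecreasing order of $v$. Let $\sigma$ send the $k$th element of the first list to the $k$th element of the second, and let it fix all strings outside the support. Put $X_2(\omega)=Y(\sigma\omega)$. Since $\sigma$ preserves $X_1$, both $(X_0,X_1)$ and $(X_1,X_2)$ are copies of the required pairs.

Assign a random position $t$ to each string $\omega$. If $\omega$ is $k$th in the first list of class $C$, take $t$ uniform in $\big(\frac{k-1}{|C|},\frac k{|C|}\big)$. Outside the support of $X_1$, take $t=-1$ if $X_0(\omega)>0$, and $t=2$ otherwise. In the first of these two cases $q_{u(\omega)}=0$, so $X_2(\omega)=0$. Hence, under each $X_i$, the position has the same atoms at $-1$ and $2$ as $\mu_i$.

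Under $X_1$, the position is uniform on $[0,1]$ and independent of the class. Moreover, $u(\omega)$ and $v(\sigma\omega)$ are the $t$-quantiles of the two empirical distributions. By the law of large numbers, $t\in I_{u(\omega)}\cap I'_{v(\sigma\omega)}$ with probability tending to one as $\ell\to\infty$. On the support of $X_1$, the ratios
$$X_0/X_1=p_{u(\omega)}/q_{u(\omega)}\qquad\text{and}\qquad X_2/X_1=q'_{v(\sigma\omega)}/p'_{v(\sigma\omega)}$$
are bounded independently of $\ell$. So the laws of $t$ under $X_0$ and $X_2$ converge in total variation to $\mu_0$ and $\mu_2$.

Apply (1) with $\varphi(\omega,\omega')$ equal to the expectation of $\psi$ on independent positions of $\omega$ and $\omega'$. This gives $G(X_0,X_2)\ge\psi(\mu_0,\mu_2)-o(1)$, and (5) completes the proof. ∎

**Lemma 10.** *Suppose $(X_0,X_1)$ and $(X_1,X_2)$ are copies of $E$, and let $E'=(X_0,X_2)$. Then*
$$d(E')+m(E')\le\tfrac{11}5\big(d(E)+m(E)\big)-\tfrac35\,G(E).$$

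*Proof.* Write $d,m,G$ for the quantities of $E$. Consider the nine inputs $X_s\otimes X_t$ with $s,t\in\{0,1,2\}$. For a set $I$ of grid points, let $\chi(I)$ be the $\Pr^*$-probability that the outputs on $I$ are not all equal. If $I\cap I'\ne\emptyset$, then
$$\chi(I\cup I')+\chi(I\cap I')\le\chi(I)+\chi(I'),$$
because the same inequality holds for the indicators of these events.

By Property 2, each unit edge has $\chi=d$ and each unit square has $\chi=m$. So each of the strips $t\in\{0,1\}$ and $t\in\{1,2\}$ has $\chi\le2m-d$. The strips intersect in the middle row, whose endpoints form a copy of $E'$. Their union contains the four corners, which form the square of $E'$. Hence
$$m(E')+d(E')\le4m-2d.$$
Now add $\frac35(7d-3m-G)$, which is nonnegative by Lemma 8, to the right side. ∎

### 4.4 Main Analysis

**Theorem 3 (restated).** *For every protocol and every pair $(P,Q)$, there is a copy of $(P,Q)$ on which $\Pr[a=b]\le J(P,Q)+3\delta^{9/8}$.*

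*Proof.* Assume $\delta>0$, since otherwise $J=1$. Let $G=G(P,Q)$, and let $D$ be the supremum of $\Pr[a\ne b]$ over all copies of $(P,Q)$.

Apply Lemma 9 to $(Q,P)$ and $(P,Q)$, and let $E_1=(X_0,X_2)$. Both $(X_1,X_0)$ and $(X_1,X_2)$ are copies of $(P,Q)$. So for every $R$ and every renaming, Alice's output on $X_1\otimes R$ differs from each of Bob's outputs on $X_0\otimes R$ and $X_2\otimes R$ with probability at most $D$. Thus
$$d(E_1)\le2D.\tag{6}$$
This is the only place where Alice enters the proof.

For $k\ge1$, obtain $E_{k+1}$ by applying Lemma 9 to $E_k$ and $E_k$. Use $\varepsilon=\delta^2$ in every application. By the triangle inequality, $E_k$ has total variation distance at most $2^k\delta$. Therefore
$$\frac{G(E_k)}{2^k}\ge G-\sum_{j=0}^{k-1}\frac{2\cdot4^j\delta^2+\delta^2}{2^{j+1}}\ge G-2^k\delta^2.\tag{7}$$

Let $s_k=2^{-k}\big(d(E_k)+m(E_k)\big)$. Lemma 10 and (7) give
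$$s_{k+1}\le\tfrac{11}{10}s_k-\tfrac3{10}\big(G-2^k\delta^2\big).$$
In terms of $y_k=3G-s_k+\frac13 2^k\delta^2$, this says exactly that
$$y_{k+1}\ge\tfrac{11}{10}\,y_k.$$

By Lemma 8 and (6), $s_1\le\frac32d(E_1)\le3D$, so $y_1\ge3(G-D)$. Take $k=\lceil\log_2(1/\delta)\rceil$. Since $G\le2\delta$, $s_{k+1}\ge0$ and $2^{k+1}<4/\delta$, we have $y_{k+1}\le\frac{22}3\delta$. Since $1.1^8>2$,
$$3(G-D)\le y_1\le1.1^{-k}\,y_{k+1}\le\tfrac{22}3\,\delta^{9/8}.$$
So $D>G-3\delta^{9/8}$, and some copy has $\Pr[a=b]\le1-G+3\delta^{9/8}$. Claim 6(ii) finishes the proof. ∎

## 5 Optimality for Distant Distributions

When $P$ and $Q$ are far apart, we construct a random post-processing in which the two inputs are nearly independent. A party can then favor an outcome only if it happens to be heavy in that party's own input, and this limits how well the parties can coordinate.

**Theorem 4 (restated).** *For every pair, $V(P,Q)\le\big(1+2(1-\delta)^{1/3}\big)J(P,Q)$.*

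*Proof.* Assume $P\ne Q$, and discard outcomes with $p_u=q_u=0$. Let $F=\sum_u\sqrt{p_uq_u}$. The main step is to show that
$$V(P,Q)\le\sum_u\min\Big\{p_u,\ q_u,\ \frac{p_uq_u}{p_u+q_u}+F\sqrt{p_uq_u}\Big\}.\tag{8}$$

**A random instance.** Fix $\lambda\in(0,\frac12)$, and set $\tilde P=(1-\lambda)P+\lambda Q$ and $\tilde Q=(1-\lambda)Q+\lambda P$. Let $r_u=\tilde q_u/\tilde p_u$, with minimum $r_-<1$ and maximum $r_+>1$. The interval $[r_-,r_+]$ lies inside the open interval $U=(\min_uq_u/p_u,\ \max_uq_u/p_u)$.

Fix an integer $M>r_+$, let $L$ be a large integer, and put $N=ML^2$. Asymptotic notation refers to $L\to\infty$. Independently for each $j\in[N]$, draw $u_j\sim\tilde P$ and an independent uniform $t_j\in[0,N]$, and set $t_j'=t_j/r_{u_j}$. Alice and Bob receive the distributions $x$ and $y$ on $[N]$ given by
$$x_j\propto w(t_j),\qquad y_j\propto w(t_j'),\qquad\text{where } w(t)=\frac1{\min(\max(t,L),L^2)}.$$

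For every $j$, the ratio $w(t_j')/w(t_j)$ lies in $[r_-,r_+]$. Call $j$ *central* if $r_+L\le t_j<r_-L^2$. For central $j$, both times lie in $[L,L^2)$, so this ratio equals $r_{u_j}$.

The sum of $w(t_j)$ over central $j$ with $u_j=u$ has mean $\tilde p_u\ln L+O(1)$ and variance at most $1/L$. The sum over non-central $j$ has mean $O(1)$. So the following hold in probability:

* Both normalizing constants are $(1+o(1))\ln L$.
* The central indices with $u_j=u$ have masses $\tilde p_u+o(1)$ under $x$ and $\tilde q_u+o(1)$ under $y$, and $y_j/x_j$ is constant on them.
* The non-central indices have mass $o(1)$ under both $x$ and $y$.

**The instance is a post-processing.** We have $\tilde Q-c\tilde P=(1-2\lambda)(Q-cP)+\lambda(1-c)(P+Q)$, and hence
$$H_{\tilde P,\tilde Q}(c)\le(1-2\lambda)H_{P,Q}(c)+2\lambda(1-c)_+.$$
For $c\in U$, the numbers $q_u-cp_u$ take both signs. So $H_{P,Q}(c)>(1-c)_+$, and thus $H_{\tilde P,\tilde Q}(c)<H_{P,Q}(c)$.

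Take a compact interval $I\subset U$ whose interior contains $[r_-,r_+]$. On $I$, the function $H_{x,y}$ converges uniformly, in probability, to $H_{\tilde P,\tilde Q}$. Also, with probability $1-o(1)$, all ratios $y_j/x_j$ lie in $I$. In that case $H_{x,y}(c)=(1-c)_+\le H_{P,Q}(c)$ for all $c\notin I$. By Blackwell's theorem, $(x,y)$ is a post-processing of $(P,Q)$ with probability $1-o(1)$.

It therefore suffices to bound the collision probability of an arbitrary protocol on the random instance. Since $b\sim y$, Bob's output is non-central with probability $o(1)$. So we need only count collisions at indices with $t_j,t_j'<L^2$. We bound these for each fixed seed.

**One party's choices.** With the seed fixed, Alice's output is a function of the variables $X_j=\min(t_j,L^2)$, and Bob's is a function of the variables $Y_j=\min(t'_j,L^2)$. Both $X_j$ and $Y_j$ have density $1/N$ on $[0,L^2)$. For $Y_j$, this uses $\sum_u\tilde p_ur_u=1$ and $M>r_+$. For $t<L^2$, define
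$$\alpha(j,t)=\Pr[a=j\mid X_j=t],\qquad\beta(j,t)=\Pr[b=j\mid Y_j=t],$$
and set both to zero for $t\ge L^2$. Let $\nu$ be $\frac1N$ times the product of counting measure and Lebesgue measure on $[N]\times[0,\infty)$. Let $\kappa=M/(M-1)$.

Consider a measurable $S\subseteq[N]\times[0,L^2)$. The events $(j,X_j)\in S$ are independent, and their probabilities $\nu_j\le1/M$ sum to $\nu(S)$. So
$$\int_S\alpha\,d\nu=\Pr[(a,X_a)\in S]\le1-\prod_j(1-\nu_j)\le1-e^{-\kappa\nu(S)}.$$
The same holds for $\beta$. In particular, both functions have integral at most $1$. Their decreasing rearrangements have partial integrals bounded by those of $\kappa e^{-\kappa s}$. The rearrangement inequalities then give, for every $r>0$,
$$\int\alpha(j,t)\,\beta(j,t/r)\,d\nu\le\int_0^\infty\alpha^*(s)\,\beta^*(s/r)\,ds\le\kappa^2\int_0^\infty e^{-\kappa s-\kappa s/r}\,ds=\frac{\kappa r}{1+r}.\tag{9}$$

**Dependence between the parties.** Let $\tilde F=\sum_u\sqrt{\tilde p_u\tilde q_u}$. We claim that $(X_j,Y_j)$ has maximal correlation at most $\rho=\kappa(\tilde F+1/M)$.

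Given $f$ and $g$, subtract constants so that both vanish at $L^2$, and extend them by zero beyond $L^2$. Write $\|f\|^2=\frac1N\int f^2$. By Cauchy–Schwarz,
$$|\mathbb Ef(X_j)g(Y_j)|\le\sum_u\frac{\tilde p_u}N\int|f(t)\,g(t/r_u)|\,dt\le\tilde F\,\|f\|\,\|g\|.$$
Similarly $|\mathbb Ef(X_j)|\le\|f\|/\sqrt M$, so $\operatorname{Var}f(X_j)\ge\|f\|^2/\kappa$, and likewise for $g$. The claim follows.

Now condition on $u_j=u$ and $t_j=t$, with $t,\,t/r_u<L^2$. The events $a=j$ and $b=j$ have probabilities $\alpha=\alpha(j,t)$ and $\beta=\beta(j,t/r_u)$. They are determined by $(X_i)_{i\ne j}$ and $(Y_i)_{i\ne j}$, respectively. By tensorization, both occur with probability at most
$$\min\big\{\alpha,\ \beta,\ \alpha\beta+\rho\sqrt{\alpha\beta}\big\}.$$
Integrate against $\tilde p_u\,d\nu$, using (9) for the product and Cauchy–Schwarz for the square root. Summing over $u$ and averaging over the seed,
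$$\Pr[a=b]\le\sum_u\min\Big\{\tilde p_u,\ \tilde q_u,\ \frac{\kappa\,\tilde p_u\tilde q_u}{\tilde p_u+\tilde q_u}+\rho\sqrt{\tilde p_u\tilde q_u}\Big\}+o(1).$$
Letting $L\to\infty$, then $M\to\infty$, and then $\lambda\to0$ proves (8).

**Comparison with Gumbel sampling.** Terms of (8) with $p_uq_u=0$ vanish. For any other term, let $h=p_uq_u/(p_u+q_u)$ and $z=\sqrt{\min(p_u,q_u)/\max(p_u,q_u)}$. Then $\min(p_u,q_u)=h(1+z^2)$ and $\sqrt{p_uq_u}\le2h/z$. So the term is at most
$$h\big(1+\min\{z^2,\,2F/z\}\big)\le h\big(1+(2F)^{2/3}\big).$$
Bounding each maximum in Fact 1 by a sum shows that $h$ is at most the $u$th term of $J$. Finally, Cauchy–Schwarz gives
$$F^2\le\sum_u\min(p_u,q_u)\cdot\sum_u\max(p_u,q_u)=1-\delta^2\le2(1-\delta),$$
so $(2F)^{2/3}\le2(1-\delta)^{1/3}$. ∎

*Proof of Theorem 2.* The lower bound is Claim 6(i). Copies are post-processings and $\delta\le1-J$, so Theorem 3 gives $V\le J+3(1-J)^{9/8}$. Fact 1 gives $1-\delta\le2J$, so Theorem 4 gives $V\le J+2^{4/3}J^{4/3}\le J+3J^{4/3}$. ∎

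## 6 Application: Limits of Drafter-Invariant Speculative Decoding

In drafter-invariant speculative decoding [DMS24], the target model's token is determined by its own distribution and the seed, and a smaller model tries to predict that token. The drafter is free to use the seed in any way it likes, as in [ZZ26]. Predicting one token is therefore a protocol in the sense of Section 2, with the drafter as Alice.

A drafter's quality may be specified by any divergence. Theorem 2 treats all such specifications at once.

**Corollary 11.** *Let $\mathcal C$ be a nonempty class of pairs that is closed under post-processing, such as the pairs satisfying any collection of upper bounds on $f$-divergences. Let $J_*$ be the worst-case collision probability of Gumbel sampling on $\mathcal C$. Then every protocol has worst-case collision probability on $\mathcal C$ at most*
$$J_*+3\min\{(1-J_*)^{9/8},\,J_*^{4/3}\}.$$

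*Proof.* The worst case over $\mathcal C$ is at most $V(P,Q)$ for every $(P,Q)\in\mathcal C$. Apply Theorem 2 to a sequence of pairs with $J\to J_*$. ∎

So, among guarantees that do not depend on the vocabulary size, redesigning the target's sampler and the drafter's prediction rule removes at most a $3(1-J_*)^{1/8}$ fraction of the worst-case rejection probability. This fraction tends to zero as the drafter improves.
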